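\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{LP-Decoding of Irregular Tanner Codes of Large Girth:\\ Worst-Case Thresholds and Pseudo-Weight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the word error probability of linear-programming (LP) decoding for irregular Tanner codes of bounded degrees and logarithmic girth. Variable degrees and local distances are at least two, and no parity conditions are imposed. If all variable degrees, or all local distances, are at least three, then the error probability at length $N$ is $\exp(-N^{\Omega(1)})$ below explicit noise thresholds. The earlier bounds of Even and Halabi are inverse polynomial.

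For LDPC codes with variable degrees in $[\delta,\Delta]$ and check degrees at most $k$, where $\delta\geq3$ is fixed and $k\geq6$, our threshold on the binary symmetric channel has order $1/(\Delta k^{1+1/\delta}+k^{1+1/(\delta-1)})$. In the worst case over such codes, this is optimal up to a factor polylogarithmic in $\Delta k$. We also find the leading term of the worst-case threshold on the Gaussian channel. Finally, below a constant noise level, we bound the error probability of each individual code on these two channels, from above and from below, in terms of its pseudo-weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-programming (LP) decoding is due to Feldman, Wainwright and Karger~\cite{FWK05}. On sufficiently good expanders it corrects a constant fraction of errors~\cite{FMSSW07}. A second line of work assumes only large girth. Koetter and Vontobel~\cite{KV06} bounded the word error probability $P_w$ of regular low-density parity-check (LDPC) codes by a function that decays doubly exponentially in the girth. Arora, Daskalakis and Steurer~\cite{ADS09} raised the threshold on the binary symmetric channel (BSC) by means of local-optimality. Halabi and Even extended their analysis to memoryless binary-input output-symmetric (MBIOS) channels~\cite{HE11} and to regular Tanner codes~\cite{HE14}. Local-optimality certificates exist for irregular graphs as well~\cite{Von10,HE14}, but all these probabilistic analyses require regularity.

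For irregular graphs, the closest result is that of Even and Halabi~\cite{EH12}. Let the variable degrees lie in $[\delta,\Delta]$, let the local codes have length at most $k$, and put $\rho\eqdf\Delta/\delta$ and $D\eqdf\Delta k$. They assume even variable degrees, local codewords of even weight, and girth $g>\log_DN$. On the BSC with crossover probability $p$, they prove that\footnote{The theorem in~\cite{EH12} is printed with $1/\rho$ in place of $\rho$. The last step of its proof needs $\rho$, and we quote what that proof gives.}
\begin{equation}\label{eq:EH}
P_w\leq N^{-a}\qquad\text{if}\qquad p<\big(2D^{3+2a}\big)^{-(1+\rho)}.
\end{equation}
Their bound for the additive white Gaussian noise (AWGN) channel is restricted to left-regular codes. They ask for inverse exponential bounds on irregular graphs, and for bounds beyond the girth.

We consider all Tanner codes with $\delta\geq2$ and local distance at least $d^*\geq2$. Let $\kappa\eqdf(k-1)/(d^*-1)$ and $b\eqdf(\delta-1)(d^*-1)$, let $Z$ be the Bhattacharyya parameter of the channel, and put
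\begin{equation}\label{eq:p0}
p_0\eqdf\frac{1}{\Delta\kappa^{1+1/\delta}+\delta\kappa^{1+1/(\delta-1)}}.
\end{equation}
Our results are as follows.
\begin{enumerate}
\item \emph{All codes} (Theorem~\ref{thm:poly}). The bound~\eqref{eq:EH} holds without the parity conditions. Moreover, $P_w\leq\rho N(5\kappa Z)^{\lfloor g/4\rfloor}$ whenever $5\rho\kappa Z\leq1$. This removes $\rho$ from the exponent in~\eqref{eq:EH}.
\item \emph{Inverse exponential bounds} (Theorem~\ref{thm:main}). Let $b\geq2$. If $Z<1/(e\rho\kappa)$, or if the channel is a BSC with $p\leq p_0/5000$, then $P_w\leq\Delta N\exp(-c\,b^{g/4})$. Here $c>0$ depends only on the channel and on $\delta,\Delta,k,d^*$. This answers the first question of~\cite{EH12}. The condition $b\geq2$ cannot be dropped.
\item \emph{Bounds beyond the girth} (Theorem~\ref{thm:beyond}). For bounded degrees and logarithmic girth, pseudo-weights can replace the girth in the exponent. In particular, on the AWGN channel with $\sigma$ below a constant $\sigma_0$, a code of minimum pseudo-weight $w_2$ satisfies
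\[
Q\big(\sqrt{w_2}/\sigma\big)\leq P_w\leq Q\big(\sqrt{w_2}\,(1/\sigma-1/\sigma_0)\big),
\]
where $Q$ is the Gaussian tail function.
\item \emph{Tightness} (Theorems~\ref{thm:AWGNconv} and~\ref{thm:BSCconv}). Let $d^*=2$ and $k\geq6$. For fixed $\delta$, some LDPC codes of logarithmic girth fail at $p=O(p_0(\ln D)^{3/(\delta-1)})$. On the AWGN channel, for $\delta\geq3$, the value of $1/(2\sigma^2)$ needed by the worst such codes is $\ln(\rho k)+O(\ln\ln(\rho k))$.
\end{enumerate}

On an irregular graph, different edges carry messages with different distributions. We handle this by clipping the messages of the normalized min-sum recursion, and by finding inequalities for the clipped messages that a node of any degree preserves. One moment suffices for a general channel. The BSC threshold needs one inequality for each scale of the message. The matching construction balances a pseudocodeword in $O(\log D)$ rounds.

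\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cert} defines the clipped messages. Section~\ref{sec:prob} proves results~1 and~2. Results~3 and~4 are proved in Sections~\ref{sec:beyond} and~\ref{sec:tight}. Sections~\ref{sec:disc} and~\ref{sec:concl} treat iterative decoding, regular codes and open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tanner codes.}
A Tanner graph $G=(\calV\cup\calJ,E)$ is a simple bipartite graph with $N$ variable nodes $v\in\calV$ and with local-code nodes $C\in\calJ$. Each $C$ carries a binary linear code on its neighborhood $\calN(C)$. A codeword is a word that satisfies all the local codes. In an LDPC code they are single parity checks.

Throughout, the degree $d_v$ of every variable node lies in $[\delta,\Delta]$, where $\delta\geq2$. Every nonzero local codeword has weight at least $d^*\geq2$, and $d^*\leq|\calN(C)|\leq k$. None of these bounds has to be attained. The girth is $g$, and
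\[
\rho\eqdf\frac\Delta\delta,\quad D\eqdf\Delta k,\quad r\eqdf d^*-1,\quad\kappa\eqdf\frac{k-1}r,\quad b\eqdf(\delta-1)r,\quad h\eqdf\lfloor g/4\rfloor\geq g/6.
\]
A sequence of codes has \emph{logarithmic girth} if $g=\Omega(\log N)$. We write $y^+\eqdf\max\{y,0\}$.

\paragraph{LP-decoding over memoryless channels.}
We consider MBIOS channels whose log-likelihood ratios (LLRs) $\lambda_v$ are finite. The LP decoder minimizes $\ip\lambda x$ over the \emph{fundamental polytope} $\calP$. This is the set of $x\in[0,1]^N$ whose restriction to each $\calN(C)$ lies in the convex hull of the local code. Decoding \emph{fails} unless the transmitted codeword is the unique optimum, and $P_w$ is the probability of failure. By symmetry we assume that $0^N$ is transmitted~\cite{FWK05}.

The \emph{Bhattacharyya parameter} is $Z\eqdf\E e^{-\lambda_v/2}$. It equals $2\sqrt{p(1-p)}$ for the BSC, and $e^{-1/(2\sigma^2)}$ for the AWGN channel with inputs $\pm1$ and noise variance $\sigma^2$. Multiplying $\lambda$ by a positive constant does not affect the decoder.

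\paragraph{The fundamental cone.}
Let $\calK$ be the cone generated by $\calP$, and let $\calK_1\eqdf\{x\in\calK:\|x\|_1=1\}$. Decoding fails if and only if $\ip\lambda x\leq0$ for some $x\in\calK_1$. Every $x\in\calK$ satisfies
\begin{equation}\label{eq:cone}
r\,x_v\leq\sum_{u\in\calN(C)\setminus\{v\}}x_u\qquad\text{for all }(v,C)\in E,
\end{equation}
because every local codeword does. For LDPC codes, $\calK$ is exactly the set of nonnegative vectors that satisfy~\eqref{eq:cone} with $r=1$, and its members with entries at most $2/3$ lie in $\calP$. Both facts follow from the inequality description of $\calP$ in~\cite{FWK05}.

\section{A Local Certificate Based on Clipped Messages}\label{sec:cert}

In this section we recall local-optimality in recursive form and dominate it by a monotone process. All statements here are deterministic.

Define two operators on vectors $a\in\R^E$. The entry $(\opA a)_{vC}$ is the average of $a_{vC'}$ over $C'\in\calN(v)\setminus\{C\}$. The entry $(\opT a)_{vC}$ is the average of the $r$ largest values $a_{uC}$ with $u\in\calN(C)\setminus\{v\}$. Both operators are monotone and commute with adding a constant. For $\lambda\in\R^N$, let $\hat\lambda_{vC}\eqdf\lambda_v/d_v$.

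\begin{lemma}\label{lem:potential}
Let $x\in\calK$ and $\Phi(a)\eqdf\sum_{(v,C)\in E}x_va_{vC}$. Then $\Phi(\hat\lambda)=\ip\lambda x$, $\Phi(\opA a)=\Phi(a)$, and $\Phi(\opT a)\geq\Phi(a)$.
\end{lemma}
\begin{proof}
The equalities follow by summing over the edges at each variable node. We prove the inequality at each $C$ separately. By linearity, we may assume that $x$ restricts to a nonzero local codeword, with support $S$. Since $|S|-1\geq r$, for $v\in S$ the entry $(\opT a)_{vC}$ is at least the average of $a_{uC}$ over $u\in S\setminus\{v\}$. These averages sum to $\sum_{u\in S}a_{uC}$.
\end{proof}

The next definition is a form of the weighted-tree certificate of~\cite{ADS09,Von10,HE14}.

\begin{definition}[local-optimality]
For a nonzero vector $\omega\in\R_{\geq0}^\ell$, let $m^0\eqdf0$ and $m^j\eqdf\opT(\opA m^{j-1}-\omega_j\hat\lambda)$. The word $0^N$ is \emph{$\omega$-locally optimal} if all entries of $m^\ell$ are negative.
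\end{definition}

Lemma~\ref{lem:potential} and induction give
\begin{equation}\label{eq:LO}
\|\omega\|_1\cdot\ip\lambda x\geq-\Phi(m^\ell)\qquad\text{for all }x\in\calK.
\end{equation}
Hence local-optimality implies that LP-decoding succeeds.

\begin{definition}[clipped messages]
Fix an \emph{excess} $\eps>0$ and let $\lambda'_v\eqdf\lambda_v-\eps$. Let $Y^0\eqdf1$ on every edge, and for $j\geq1$ let
\[
X^j_{vC}\eqdf\max\Big\{1,\ e^{-\lambda'_v/d_v}\prod_{C'\in\calN(v)\setminus\{C\}}\big(Y^{j-1}_{vC'}\big)^{1/(d_v-1)}\Big\},\qquad Y^j\eqdf\opT X^j.
\]
\end{definition}

Since $Y^1\geq Y^0$, both sequences are nondecreasing in $j$. Each entry of $\opT X$ is a maximum of averages over $r$-subsets. Therefore, for every $T\geq1$, and with $X^0\eqdf1$,
\begin{equation}\label{eq:check}
(Y^j_{vC}-T)^+\leq\frac1r\sum_u(X^j_{uC}-T)^+,\qquad Y^j_{vC}-Y^{j-1}_{vC}\leq\frac1r\sum_u(X^j_{uC}-X^{j-1}_{uC}),
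\end{equation}
where $u$ ranges over the at most $r\kappa$ nodes of $\calN(C)\setminus\{v\}$.

\begin{lemma}\label{lem:clip}
(a) If $\omega_1=\dots=\omega_j=1$, then $m^j\leq\ln Y^j-j\eps/\Delta$ on every edge.

(b) If LP-decoding fails, then $\|Y^h-Y^{h-1}\|_1\geq\eps$.
\end{lemma}
\begin{proof}
By the concavity of the logarithm,
\[
\ln Y^j\geq\opT\ln X^j\geq\opT\big(\opA\ln Y^{j-1}-\widehat{\lambda'}\big).
\]
Part~(a) follows by induction, because $\hat\lambda\geq\widehat{\lambda'}+\eps/\Delta$. For~(b), take $x\in\calK_1$ with $\ip\lambda x\leq0$. By Lemma~\ref{lem:potential}, $\Phi(\ln Y^h-\ln Y^{h-1})\geq-\ip{\lambda'}x\geq\eps$. Now use $x_v\leq1$ and $0\leq\ln Y^h-\ln Y^{h-1}\leq Y^h-Y^{h-1}$.
\end{proof}

\section{Probabilistic Analysis for Irregular Tanner Codes}\label{sec:prob}

In this section we show that the clipped messages have bounded means below the thresholds (Lemmas~\ref{lem:MBIOS} and~\ref{lem:BSC}), and we deduce bounds on $P_w$.

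For $j\leq h$, the entries $m^j_{vC}$ and $Y^j_{vC}$ depend only on the costs along backtrackless paths of length at most $2h-1$ that leave $C$ by an edge other than $(v,C)$. These paths form a tree, since $2(2h-1)<g$. Thus, in the first $h$ steps, the messages entering a node along different edges are independent of one another and of the cost of that node. We use this fact without further mention.

\subsection{Bounds for All Tanner Codes}

\begin{lemma}\label{lem:MBIOS}
Let the costs $\lambda_v$ be i.i.d., with $Z'\eqdf\E e^{-\lambda'_v/2}\leq1/(e\rho\kappa)$. For every edge and every $1\leq j\leq h$,
\[
\E Y^j_{vC}\leq1+\frac2\Delta\qquad\text{and}\qquad\E\big(Y^j_{vC}-Y^{j-1}_{vC}\big)\leq\frac{2}{e\delta}(e\kappa Z')^j.
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Fix an edge $(v,C)$, and let $d\eqdf d_v$ and $q\eqdf\frac d{2(d-1)}\leq1$. Then
\[
X^j_{vC}=\max\{1,U_j\}^{2/d},\qquad\text{where }U_j\eqdf e^{-\lambda'_v/2}\prod_{C'\neq C}\big(Y^{j-1}_{vC'}\big)^q.
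\]
For $0<t\leq1$, the map $y\mapsto y^t$ is $t$-Lipschitz on $[1,\infty)$. Hence $X^j_{vC}-1\leq\frac2dU_j$. By Jensen's inequality, $\E U_j\leq Z'(1+2/\Delta)^{d/2}\leq eZ'$. Now~\eqref{eq:check} gives $\E Y^j_{vC}-1\leq2e\kappa Z'/\delta\leq2/\Delta$. The second claim for $j=1$ follows in the same way from $\E U_1=Z'$.

For $j\geq2$, let $\eta$ bound $\E(Y^{j-1}-Y^{j-2})$ on all edges. Replacing the $d-1$ factors of $U_{j-1}$ one at a time, we obtain
\[
\E(U_j-U_{j-1})\leq eZ'(d-1)q\eta=\tfrac d2eZ'\eta.
\]
Since $X^j_{vC}-X^{j-1}_{vC}\leq\frac2d(U_j-U_{j-1})$, inequality~\eqref{eq:check} gives $\E(Y^j_{vC}-Y^{j-1}_{vC})\leq e\kappa Z'\eta$.
\end{proof}

\begin{theorem}\label{thm:poly}
Consider a Tanner code as in Section~\ref{sec:prelim} and an MBIOS channel.

(a) $P_w\leq\Delta N\big((k-1)Z_\rho\big)^{g/2}$, where $Z_\rho\eqdf\E e^{-\lambda_v/(1+\rho)}$.

(b) If $5\rho\kappa Z\leq1$, then $P_w\leq\rho N(5\kappa Z)^h$. This part holds for all i.i.d.\ costs with $\E e^{-\lambda_v/2}=Z$, whether or not they are LLRs.
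\end{theorem}
\begin{proof}
(a) We use the deviations of~\cite{EH12}, but fewer of them. Take $r=1$, and replace $\opA$ by a cyclic shift of the edges at each variable node. Lemma~\ref{lem:potential} and~\eqref{eq:LO} remain valid. For $\omega=1^{g/2}$, each entry of $-m^{g/2}$ is the minimum of $\sum_u\lambda_u/d_u$ over at most $(k-1)^{g/2}$ paths. These paths are backtrackless and have $g-1$ edges, so each has $g/2$ distinct variable nodes.

The function $t\mapsto\E e^{-t\lambda_u}$ is convex, and by the symmetry of the channel it is symmetric about $1/2$. For $s\eqdf\Delta/(1+\rho)$ we have $s/d_u\in[\frac1{1+\rho},\frac\rho{1+\rho}]$, so $\E e^{-s\lambda_u/d_u}\leq Z_\rho$. Hence a path has nonpositive cost with probability at most $Z_\rho^{g/2}$. A union bound finishes the proof, as $|E|\leq\Delta N$.

(b) Take $\eps=1$, so that $eZ'=e^{3/2}Z\leq5Z$. By Lemma~\ref{lem:clip}(b), Markov's inequality and Lemma~\ref{lem:MBIOS}, $P_w\leq\Delta N\cdot\frac2{e\delta}(5\kappa Z)^h$.
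\end{proof}

On the BSC, $Z_\rho\leq2p^{1/(1+\rho)}$. Part~(a) therefore gives $P_w\leq N(2Dp^{1/(1+\rho)})^{g/2}$, which implies~\eqref{eq:EH} when $g>\log_DN$. For the same girth, part~(b) gives $P_w\leq N^{-a}$ as soon as $5\rho\kappa Z\leq D^{-6(1+a)}$.

\subsection{Clipped Messages on the BSC}

Lemma~\ref{lem:MBIOS} covers crossover probabilities of order $(\rho\kappa)^{-2}$. To reach $p_0$, we control the messages at all powers of a number $R$, which bounds the factor contributed by one channel error.

\begin{lemma}\label{lem:product}
Let $R\geq2$ and $0<\gamma\leq1/(4n)$. Let $Y_1,\dots,Y_n\geq1$ be independent, with $\E(Y_i-R^l)^+\leq\gamma^{l+1}$ for all integers $l\geq0$. Then $\E(\prod_iY_i-R^l)^+\leq(4n\gamma)^{l+1}$ for all integers $l\geq0$.
\end{lemma}
\begin{proof}
Round each $Y_i$ at random to an adjacent power $R^{L_i}$ of $R$, independently and with conditional mean $Y_i$. This preserves the hypothesis, since $(y-R^l)^+$ is affine between consecutive powers. By Jensen's inequality, it does not decrease the quantity to be bounded.

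For $t\geq1$, the hypothesis gives $(R^t-R^{t-1})\Pr\{L_i=t\}\leq\gamma^t$. Thus $R^t\Pr\{L_i=t\}\leq(2\gamma)^t$ for all $t\geq0$. There are at most $n^t$ ways to write $t$ as an ordered sum of $n$ nonnegative integers. Hence
\[
\E\big(R^{\sum_iL_i}-R^l\big)^+\leq\sum_{t>l}R^t\Pr\Big\{\sum_iL_i=t\Big\}\leq\sum_{t>l}(2n\gamma)^t\leq(4n\gamma)^{l+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:BSC}
On a BSC with $0<p\leq p_0/5000$, there are a scaling of $\lambda$ and an excess $\eps>0$, depending only on $p$, $\delta$ and $\kappa$, such that $\E Y^j_{vC}\leq2$ for every edge and every $j\leq h$.
\end{lemma}
\begin{proof}
Let
\[
R\eqdf3\kappa^{1/\delta},\qquad R_1\eqdf R^{1/(\delta-1)},\qquad\gamma\eqdf\frac1{32(\Delta+\delta R_1)},\qquad s\eqdf\delta\ln R.
\]
Then $16\kappa R/\gamma\leq4608/p_0$, so $8pR\leq\gamma/(2\kappa)$. Scale the costs to $\pm(1-p)s$ and take $\eps\eqdf ps$. We show by induction on $j$ that, on every edge,
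\begin{equation}\label{eq:inv}
\E(Y^j_{vC}-R^l)^+\leq\gamma^{l+1}\qquad\text{for all integers }l\geq0.
\end{equation}
The case $l=0$ implies the lemma, and the case $j=0$ is trivial. By~\eqref{eq:check}, it suffices to prove $\E(X^j_{vC}-R^l)^+\leq\gamma^{l+1}/\kappa$ on every edge.

Let $d\eqdf d_v$ and $n\eqdf d-1$, and let $\Pi$ be the product of the $n$ incoming messages $Y^{j-1}_{vC'}$. Put $\beta\eqdf\gamma$ if $n=1$, and $\beta\eqdf4n\gamma$ otherwise. By the induction hypothesis and Lemma~\ref{lem:product},
\begin{equation}\label{eq:beta}
\E(\Pi-R^t)^+\leq\beta^{t+1}\quad\text{for integers }t\geq0,\qquad\text{and}\qquad\beta^n\leq\gamma.
\end{equation}
For $n\geq2$, the last inequality holds because $\beta\leq1/8$ and $4n\leq8^{n-1}$.

Next we trade noise for excess, an idea of Bazzi, Ghazi and Urbanke~\cite{BGU14}. The cost $\lambda'_v$ is either $-s$ or $(1-2p)s$. In the second case, replace it by $-s$ with probability $p$ and by $s$ otherwise. The conditional mean is unchanged, and
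\[
(X^j_{vC}-R^l)^+=\big(e^{-\lambda'_v/d}\,\Pi^{1/n}-R^l\big)^+
\]
is convex in $\lambda'_v$. For an upper bound, we may thus assume that $\lambda'_v=\pm s$, with the negative sign having probability at most $2p$.

\emph{Positive cost.} Let $B\eqdf R^{(l+\delta/d)n}=R^{ln+\delta-\delta/d}$, so $B\geq R^{ln+\delta-1}$. Since $y^{1/n}-1\leq(y-1)/n$,
\[
(X^j_{vC}-R^l)^+=R^l\big((\Pi/B)^{1/n}-1\big)^+\leq\frac{R^l}{nB}(\Pi-B)^+.
\]
By~\eqref{eq:beta}, the mean of the right-hand side is at most
\[
\frac{R^{-\delta+\delta/d}}n\,\beta^{ln+\delta}\leq4\gamma^{l+1}R^{-\delta}\big(4\gamma dR_1^{\delta/d}\big)^{\delta-1}\leq\frac{\gamma^{l+1}}{2\kappa}.
\]
The last step uses $R^\delta\geq9\kappa$ and Bernoulli's inequality, which gives $dR_1^{\delta/d}\leq d+\delta R_1$.

\emph{Negative cost.} Now $X^j_{vC}\leq R\,\Pi^{1/n}$. For $l=0$, the required mean is at most $R(1+\gamma)\leq4R$. For $l\geq1$, it is at most
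\[
\frac Rn\E\big(\Pi-R^{(l-1)n}\big)^+\leq\frac Rn\beta^{(l-1)n+1}\leq4R\gamma^l.
\]
Altogether, $\E(X^j_{vC}-R^l)^+\leq\gamma^{l+1}/(2\kappa)+8pR\gamma^l\leq\gamma^{l+1}/\kappa$.
\end{proof}

\subsection{Inverse Exponential Bounds}

\begin{theorem}\label{thm:main}
Consider an MBIOS channel with $Z<1/(e\rho\kappa)$, or a BSC with $0<p\leq p_0/5000$. There is a constant $c>0$, depending only on the channel and on $\delta,\Delta,k,d^*$, such that every Tanner code as in Section~\ref{sec:prelim} satisfies the following.

(a) If $\delta\geq3$ or $d^*\geq3$, then $P_w\leq\Delta N\exp(-c\,b^{g/4})$.

(b) In all cases, the output $\hat x$ of the LP decoder satisfies $\E\|\hat x\|_1\leq N/(cg)$.
\end{theorem}

Thus, in case~(a), logarithmic girth gives $P_w\leq\exp(-N^{\Omega(1)})$. A sufficiently large multiple of $\log\log N$ already gives $P_w\to0$.

\begin{proof}
By Lemma~\ref{lem:MBIOS} with a small excess, or by Lemma~\ref{lem:BSC}, there is an $\eps>0$ such that $\E Y^j_{vC}\leq2$ for all edges and all $j\leq h$.

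(a) As in~\cite{ADS09}, we treat a bounded number of levels near the leaves separately. Let $h_0\eqdf\lceil\frac\Delta\eps\ln(2ek^2)\rceil$ and $c\leq b^{-h_0-1}$. If $h<h_0$, the claimed bound exceeds $1$. Otherwise, let $\omega_j\eqdf1$ for $j\leq h_0$ and $\omega_j\eqdf0$ for $h_0<j\leq h$. For $h_0\leq j\leq h$, put
\[
s_j\eqdf b^{j-h_0},\qquad\mu_j\eqdf\max_{(v,C)\in E}\E\exp(s_jm^j_{vC}).
\]
Lemma~\ref{lem:clip}(a) gives $k^2\mu_{h_0}\leq1/e$. Let $h_0\leq j<h$. Since $d_u\geq\delta$, Jensen's inequality gives
\[
\E\exp\big((\delta-1)s_j(\opA m^j)_{uC}\big)\leq\mu_j^{\delta-1}.
\]
The variable $\exp(s_{j+1}m^{j+1}_{vC})$ is the maximum of at most $k^r$ products, each of $r$ independent variables of this form. Hence $\mu_{j+1}\leq k^r\mu_j^b$. Since $b\geq\max\{2,r\}$, we get $k^2\mu_{j+1}\leq(k^2\mu_j)^b$, and so $\mu_h\leq\exp(-b^{h-h_0})\leq\exp(-c\,b^{g/4})$. By Markov's inequality, $0^N$ is $\omega$-locally optimal except with probability at most $|E|\mu_h$.

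(b) Apply~\eqref{eq:LO} and Lemma~\ref{lem:clip}(a) with $\omega=1^h$ and $x=\hat x$. As $\ip\lambda{\hat x}\leq0$ and $\hat x\in[0,1]^N$, we obtain $\frac{h\eps}\rho\|\hat x\|_1\leq\sum_{(v,C)}\ln Y^h_{vC}$. The mean of this sum is at most $\Delta N\ln2$.
\end{proof}

\section{Error Bounds Beyond the Girth}\label{sec:beyond}

The exponents above are functions of the girth. In this section we use the girth only to find a noise level at which decoding succeeds with probability at least $1/2$. The exponent then comes from the pseudo-weights (see~\cite{VK05})
\begin{gather*}
w_\infty\eqdf\min_{x\in\calK_1}\frac1{\|x\|_\infty},\qquad w_2\eqdf\min_{x\in\calK_1}\frac1{\|x\|_2^2},\\
\tau(t)\eqdf\min\big\{\|y\|_1:\ y\in[0,1]^N,\ \ip yx\geq t\text{ for some }x\in\calK_1\big\}.
\end{gather*}
The minimum max-fractional weight is $w_\infty$, and the minimum AWGN and BSC pseudo-weights are $w_2$ and $2\tau(1/2)$. We assume that $\calK_1\neq\emptyset$, since otherwise $P_w=0$. Let
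\[
Z_0\eqdf\frac1{5\kappa}\min\Big\{\frac1\rho,\ (2\rho N)^{-1/h}\Big\},\qquad\Lambda\eqdf\frac{16}{Z_0^2},\qquad\sigma_0\eqdf\big(2\ln(1/Z_0)\big)^{-1/2}.
\]
If $g\geq\alpha\ln N$, then $Z_0\geq e^{-6/\alpha}/(10\rho\kappa)$. In that case $\Lambda$ and $1/\sigma_0$ are bounded independently of $N$.

\begin{theorem}\label{thm:beyond}
Every Tanner code as in Section~\ref{sec:prelim} satisfies the following.

(a) On every MBIOS channel, $P_w\leq2(\Lambda Z)^{w_\infty}$.

(b) On the BSC, $p^{\lceil\tau(1/2)\rceil}\leq P_w\leq2p^{\tau(1/2-\eta)}$, where $\eta\eqdf\ln\Lambda/\ln(1/p)$.

(c) On the AWGN channel with $\sigma<\sigma_0$,
\[
Q\big(\sqrt{w_2}/\sigma\big)\leq P_w\leq Q\big(\sqrt{w_2}\,(1/\sigma-1/\sigma_0)\big).
\]
\end{theorem}

By~(c), $-\ln P_w=(1+o(1))\,w_2/(2\sigma^2)$ as $\sigma\to0$, uniformly over all codes with given degree bounds and $g\geq\alpha\ln N$. For~(a), summing~\eqref{eq:cone} over the levels of the tree around a local-code node gives the familiar tree bound $w_\infty\geq d^*(1+b+\dots+b^{h-1})\geq g/2-1$ (cf.~\cite{KS07}). Any better bound on $w_\infty$ may be used in its place.

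We need a concentration inequality. It is modeled on Maurey's property~$(\tau)$~\cite{Mau91} and on Talagrand's comparison of two product measures~\cite{Tal95}.

\begin{lemma}\label{lem:conc}
Let $U_1,\dots,U_N\geq0$ be independent, with $\E[e^{U_i}\mathbf1_{U_i>0}]\leq1$. Let $W_1,\dots,W_N$ be independent, with $\Pr\{W_i\geq z\}=\min\{1,4e^{-z}\}$. If $f:\R_{\geq0}^N\to\R$ is nondecreasing and $1$-Lipschitz in each coordinate, then $\E e^{f(U)}\cdot\E e^{-f(W)}\leq1$.
\end{lemma}
\begin{proof}
First let $N=1$. We may assume that $f(0)=0$. Put $F\eqdf e^f$, $a_y\eqdf e^{-y}(F(y)-1)\in[0,1]$ and $a\eqdf\sup_ya_y$. Then $\E F(U)\leq1+a$. It suffices to show that $I\eqdf\E[1-1/F(W)]$ is at least $a_y/(1+a_y)$ for every $y$. By monotonicity,
\[
I\geq\min\{1,4e^{-z}\}\cdot\big(1-1/F(z)\big)\qquad\text{for all }z\geq0.
\]
If $F(y)\leq2$, take $z=y$. The second factor is then at least $a_y/(1+a_y)$ and at least $a_ye^y/2$, which suffices. If $F(y)>2$, take $z<y$ with $F(z)=2$. The Lipschitz condition gives $2e^{-z}\geq F(y)e^{-y}\geq a_y$, so $I\geq\min\{1/2,a_y\}\geq a_y/(1+a_y)$.

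For $N>1$, the function $f_1(y)\eqdf-\ln\E e^{-f(y,W_2,\dots,W_N)}$ is nondecreasing and $1$-Lipschitz. By induction, $\E e^{f(U)}\leq\E e^{f_1(U_1)}\leq1/\E e^{-f_1(W_1)}=1/\E e^{-f(W)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
Let $S\eqdf\{y\in\R_{\geq0}^N:\ip yx\leq\ln\Lambda\text{ for all }x\in\calK_1\}$. Since $\E e^{W_v/2}=4$, the costs $\ln\Lambda-W_v$ satisfy the hypothesis of Theorem~\ref{thm:poly}(b) with $Z=Z_0$. Hence $\Pr\{W\in S\}\geq1/2$. The function $f(u)\eqdf\inf_{y\in S}\|(u-y)^+\|_1$ vanishes on $S$ and satisfies the conditions of Lemma~\ref{lem:conc}. So for every $U$ as in that lemma,
\begin{equation}\label{eq:tail}
\Pr\{f(U)\geq t\}\leq2e^{-t}.
\end{equation}

(a) Take $U_v\eqdf(\ln(1/Z)-\lambda_v/2)^+$. If decoding fails, then $\ip Ux\geq\ln(1/Z)$ for some $x\in\calK_1$. For every $y\in S$, it follows that
\[
\ln\frac1{\Lambda Z}\leq\ip{(U-y)^+}x\leq\frac{\|(U-y)^+\|_1}{w_\infty}.
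\]
Now apply~\eqref{eq:tail}.

(b) Let $U_v\eqdf\ln(1/p)$ if bit $v$ is flipped, and $U_v\eqdf0$ otherwise. If decoding fails, then $\ip Ux\geq\frac12\ln(1/p)$ for some $x\in\calK_1$. For every $y\in S$, the vector $(U-y)^+/\ln(1/p)$ lies in $[0,1]^N$, and its inner product with $x$ is at least $1/2-\eta$. Thus $f(U)\geq\tau(1/2-\eta)\ln(1/p)$, and~\eqref{eq:tail} gives the upper bound. For the lower bound, some $x\in\calK_1$ has at least half of its mass on $\lceil\tau(1/2)\rceil$ coordinates. Decoding fails whenever these are all flipped.

(c) We use Gaussian isoperimetry, as Tillich and Z\'emor~\cite{TZ04} did for maximum-likelihood decoding. It implies the following~\cite{Bor75}: if $\xi$ is a standard Gaussian vector, $F$ is $L$-Lipschitz and $\Pr\{F(\xi)\leq a\}\geq1/2$, then $\Pr\{F(\xi)\geq a+t\}\leq Q(t/L)$ for $t>0$.

Scale the costs to $1-\sigma\xi_v$. Decoding fails exactly when $F(\xi)\eqdf\max_{x\in\calK_1}\ip\xi x\geq1/\sigma$. This $F$ is $w_2^{-1/2}$-Lipschitz, and Theorem~\ref{thm:poly}(b) allows $a=1/\sigma_0$. This proves the upper bound. The lower bound follows by keeping only a vector $x$ that attains $w_2$.
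\end{proof}

\section{Tightness of the Noise Thresholds}\label{sec:tight}

In this section $d^*=2$, $k\geq6$ and $n\eqdf\lfloor k/2\rfloor\geq3$. The channel is a BSC with costs $\pm1$, or an AWGN channel with costs of mean $1$. We say that decoding \emph{breaks down} on a sequence of codes if, with probability tending to $1$, every LP optimum $\hat x$ has $\|\hat x\|_1=\Omega(N)$. For logarithmic girth, this rules out both conclusions of Theorem~\ref{thm:main}.

For $d\in\{\delta,\Delta\}$ we use a sequence $\calG(d)$ of LDPC codes of logarithmic girth. Each check has $n$ \emph{light} neighbors of degree $\delta$ and $n$ \emph{heavy} neighbors of degree $d$. Heavy nodes carry labels in $\{1,\dots,n\}$, and each check sees each label once. If $\delta$ and $d$ are even, these codes satisfy the parity conditions of~\cite{EH12}.

To construct $\calG(d)$, take $\delta d$ checks. Partition them into groups of size $\delta$, each sharing $n$ light nodes, and also into groups of size $d$, each sharing $n$ heavy nodes. Then pass to covers by the method of Margulis~\cite{Mar82}. Namely, assign free generators of a subgroup of $\mathrm{SL}_2(\mathbb Z)$ to the edges, and let them act on $\mathrm{SL}_2(\mathbb F_q)$ for a prime $q$. A cycle in the cover yields a nontrivial reduced word that is the identity modulo $q$. This matrix has an entry of absolute value at least $q-1$, so the cycle has length $\Omega(\log q)=\Omega(\log N)$.

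\begin{lemma}\label{lem:break}
Decoding breaks down on $\calG(d)$ in each of the following cases.

(a) There is a random $x\in\calK$ with $\E\ip\lambda x\leq-\Omega(N)$, such that each $x_v$ is bounded and depends only on the costs within bounded distance of $v$. The bounds must not depend on $N$.

(b) $\frac{dn}\delta\,\E(-\lambda_v)^+>\E\lambda_v$.
\end{lemma}
\begin{proof}
(a) The variance of $\ip\lambda x$ is $O(N)$, and a fixed multiple of $x$ lies in $\calP$. So with probability tending to $1$, we have $\ip\lambda{\hat x}\leq-\Omega(N)$ and $\|\lambda\|_2^2=O(N)$. By the Cauchy--Schwarz inequality, $\|\hat x\|_1\geq\|\hat x\|_2^2=\Omega(N)$.

(b) We adapt an assignment of Vontobel and Koetter~\cite{VK06}. Let $x$ be $1/n$ on heavy nodes, $1$ on light nodes of negative cost, and $0$ elsewhere. It satisfies~\eqref{eq:cone}, and its expected cost per check is $\frac1d\E\lambda_v-\frac n\delta\E(-\lambda_v)^+<0$.
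\end{proof}

\subsection{The AWGN Channel}

Theorem~\ref{thm:main} applies when $1/(2\sigma^2)\geq\ln(\rho k)+1$. The leading term cannot be improved.

\begin{theorem}\label{thm:AWGNconv}
If $\frac12\leq\frac1{2\sigma^2}\leq\ln(\rho k)-\frac32\ln\ln(\rho k)-6$, then decoding breaks down on $\calG(\Delta)$.
\end{theorem}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. Since $\sigma\leq1$,
\[
\E(-\lambda_v)^+=\sigma\int_0^\infty y\,\varphi(1/\sigma+y)\,dy\geq\frac{\sigma^3}2\varphi(1/\sigma+\sigma)\geq\frac{\sigma^3}{23}e^{-1/(2\sigma^2)}.
\]
We also have $\sigma^3\geq(2\ln(\rho k))^{-3/2}$ and $n\geq k/3$. Hence $\rho n\,\E(-\lambda_v)^+\geq e^6/(69\cdot2^{3/2})>1$, and Lemma~\ref{lem:break}(b) applies.
\end{proof}

\subsection{The BSC}

\begin{theorem}\label{thm:BSCconv}
For every $\delta\geq2$ there is a constant $B_\delta$ with the following property. For all $\Delta\geq\delta$ and $k\geq6$, there is a crossover probability
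\[
p\leq\min\big\{1/3,\ B_\delta(\ln D)^{3/(\delta-1)}p_0\big\}
\]
at which decoding breaks down on $\calG(\delta)$ or on $\calG(\Delta)$.
\end{theorem}

We build a vector in $\calK$ that depends only on the errors at light nodes, and that puts almost the same mass on these errors as on the heavy nodes. A unit of the first mass costs $-1$, while a unit of the second costs $1-2p$ on average. The gain is small, so the two masses must be balanced very accurately.

\begin{proof}
All implied constants depend only on $\delta$. Let $L\eqdf\lceil6\log_2D\rceil$. Consider the case $(d,a)=(\delta,\delta-1)$ and, if $\Delta>\delta$, the case $(d,a)=(\Delta,\delta)$. In either case put $t\eqdf B(L^3/n)^{1/a}$, where $B\geq1$ is a large constant, chosen after the implied constants in the steps below. We show that decoding breaks down on $\calG(d)$ for some $p\leq1/3$ with $p=O(t/(dn))$. The two cases give
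\[
p=O\big(L^{3/(\delta-1)}k^{-1-1/(\delta-1)}\big)\qquad\text{and}\qquad p=O\big(L^{3/\delta}\Delta^{-1}k^{-1-1/\delta}\big).
\]
By~\eqref{eq:p0}, the smaller value proves the theorem. When $\Delta=\delta$, the first value suffices.

If $t>1$, use Lemma~\ref{lem:break}(b) with $p=\delta/(dn)$. So assume that $t\leq1$, which implies $n\geq L^3$. Choose $p$ so that $\pi\eqdf1-(1-p)^n$ equals $t/d$. Then $\pi/n\leq p\leq2\pi/n\leq1/3$. Since $t\geq1/n$, we also have $\pi\geq p\geq D^{-2}$. We may assume that $g>4L+2$.

\emph{Step 1: tight nodes.} Call a check \emph{marked} if one of its light neighbors is flipped. This has probability $\pi$. Assign $\lfloor n/L\rfloor$ labels to each of the \emph{colors} $1,\dots,L$, leaving the other labels uncolored. Call a colored heavy node \emph{tight} if exactly $\delta$ of its checks are marked.

Given that a check is marked, the number of its tight neighbors of a given color is binomial, with mean
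\[
M\eqdf\Big\lfloor\frac nL\Big\rfloor\binom{d-1}{\delta-1}\pi^{\delta-1}(1-\pi)^{d-\delta}=\Omega(nt^{\delta-1}/L)\geq\Omega(BL^2).
\]
Here we used $(1-\pi)^d\geq1/4$. If $d=\delta$, an unmarked check has no tight neighbors. If $d>\delta$, the corresponding number for an unmarked check is binomial, with mean $\Omega(nt^\delta/L)\geq\Omega(BL^2)$.

Call a check \emph{bad} if it has a tight neighbor but fewer than two tight neighbors of color $1$. By the Chernoff bound, for large $B$ a check is bad with probability at most $(2D)^{-L}$.

\emph{Step 2: balancing.} The nodes of color $i$ correct the imbalance left by smaller colors. Let $\theta_i\eqdf2^{1-i}$ and $\zeta_0(C)\eqdf0$. For $i=1,\dots,L$, for tight nodes $v$ of color $i$, and for marked checks $C$, define
\[
y_v\eqdf\theta_i-\sum_{\substack{C'\in\calN(v)\\\text{marked}}}\zeta_{i-1}(C'),\qquad\zeta_i(C)\eqdf\zeta_{i-1}(C)-\theta_i+\frac1M\sum_{\substack{u\in\calN(C)\\\text{tight, color }i}}y_u.
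\]
Let $y_v\eqdf0$ on the other heavy nodes, and let $\Theta\eqdf\sum_{i\leq L}\theta_i\geq1$. The values $y_v$ around a marked check $C$ then sum to $M(\Theta+\zeta_L(C))$.

If $C$ has $\nu$ tight neighbors of color $i$, then
\begin{equation}\label{eq:zeta}
\zeta_i(C)=\Big(\frac\nu M-1\Big)\big(\theta_i-\zeta_{i-1}(C)\big)-\frac1M\sum_{C'}\zeta_{i-1}(C'),
\end{equation}
where $C'$ ranges over the $(\delta-1)\nu$ other marked checks of these neighbors. By induction, $\zeta_i(C)$ is determined by the marks of the checks reached from $C$ through heavy nodes whose colors are at most $i$ and strictly decreasing. Because $g>4L+2$, these paths form a tree whose checks have disjoint sets of light neighbors.

It follows that the law of $\zeta_i(C)$, given that $C$ is marked, does not depend on $C$. Let $\zeta_i$ have this law. Now condition also on the marks of the checks of the color-$i$ neighbors of $C$, which determine $\nu$. The variables $\zeta_{i-1}(\cdot)$ in~\eqref{eq:zeta} are then independent copies of $\zeta_{i-1}$. In particular, $\E\zeta_i=0$ by induction.

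Write $\|\zeta\|_L\eqdf(\E|\zeta|^L)^{1/L}$. Bernstein's inequality gives $\|\nu-M\|_L=O(\sqrt{LM})$, since $M\geq L$. By the Marcinkiewicz--Zygmund inequality, a sum of $\ell$ independent copies of a centered variable $\zeta$ has norm $O(\sqrt{L\ell})\|\zeta\|_L$. Since $\|\sqrt\nu\|_L=O(\sqrt M)$, equation~\eqref{eq:zeta} yields
\[
\|\zeta_i\|_L\leq O\big(\sqrt{L/M}\big)\big(\theta_i+\|\zeta_{i-1}\|_L\big)\leq\frac{\theta_i+\|\zeta_{i-1}\|_L}{8\delta}
\]
for large $B$. By induction, $\|\zeta_i\|_L\leq\theta_{i+1}/(2\delta)$.

For a heavy node $v$, let $x_v$ be the point of $[0,1]$ nearest to $y_v$. Tight nodes of color $1$ have $x_v=y_v=1$. Given that $v$ is tight and has color $i\geq2$, we have $\|y_v-\theta_i\|_L\leq\theta_i/2$. Moreover, $x_v\neq y_v$ only if $|y_v-\theta_i|>\theta_i$, so $|x_v-y_v|\leq\theta_i|y_v/\theta_i-1|^L$. Thus $\E|x_v-y_v|\leq2^{-L}$ for every heavy node.

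Let $H(C)$ be the sum of $x_v$ over the heavy neighbors of $C$. Put $\eta(C)\eqdf|H(C)-M\Theta|$ if $C$ is marked, and $\eta(C)\eqdf0$ otherwise. Since $M\leq n$,
\begin{equation}\label{eq:eta}
\E\eta(C)\leq M\|\zeta_L\|_L+n2^{-L}\leq2n2^{-L}.
\end{equation}
For a flipped light node $u$, let $x_u\eqdf\min_{C\in\calN(u)}H(C)$. On the other light nodes, let $x_u\eqdf0$.

\emph{Step 3: repairing bad checks.} We add a variant of the canonical completion of~\cite{VK05}. For a heavy node $v$, consider the paths from $v$ to bad checks that avoid light nodes. Let $\ell(v)$ be the least number of heavy nodes other than $v$ on such a path, or $\infty$ if there is no such path. Let $z_v\eqdf2^{-\min\{\ell(v),L\}}$, and let $z$ vanish on light nodes. The event $\ell(v)<L$ requires one of at most $D^L$ checks to be bad. Therefore
\begin{equation}\label{eq:z}
\E z_v\leq2^{-L}+D^L(2D)^{-L}=2^{1-L}.
\end{equation}

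We verify~\eqref{eq:cone} for $x+z$. It holds at light nodes because $x_u\leq H(C)$. The vector $z$ satisfies~\eqref{eq:cone}, since its $n\geq3$ heavy entries at any check are within a factor $2$ of each other. At a check that is not bad, the heavy entries of $x$ lie in $[0,1]$, and either all vanish or two equal $1$. So they satisfy~\eqref{eq:cone} as well. At a bad check, all heavy entries of $x+z$ lie in $[1,2]$, and again $n\geq3$ suffices. Hence $x+z\in\calK$.

\emph{Step 4: the cost.} Let $A$ be $M\Theta/\delta$ times the number of marked checks. Every tight node has $\delta$ marked checks, so the mass of $x$ on heavy nodes is at most $A+\sum_C\eta(C)$. The number of flipped light nodes is at least $1/\delta$ times the number of marked checks. Each such node has $x_u\geq M\Theta-\sum_{C\in\calN(u)}\eta(C)$, so their total mass is at least $A-n\sum_C\eta(C)$.

The costs of heavy nodes have mean $1-2p$ and are independent of $x+z$. By~\eqref{eq:eta} and~\eqref{eq:z}, and since $M\geq\delta$ for large $B$,
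\[
\frac{\E\ip\lambda{x+z}}{|\calJ|}\leq-\frac{2p\pi M\Theta}\delta+\big(2n(n+1)+2n\big)2^{-L}\leq-2D^{-4}+D^22^{-L}\leq-D^{-4}.
\]
Lemma~\ref{lem:break}(a) completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Iterative Decoding of Irregular LDPC Codes}

Up to a positive factor, $-\sum_Cm^h_{vC}$ is the least cost of a weighted tree rooted at $v$ in the sense of~\cite{HE14}, with the level weights $\omega$ read in reverse. Our certificate therefore implies theirs. For LDPC codes, they prove that $h$ iterations of normalized weighted min-sum decoding find a codeword that is locally optimal with height $h$, whenever one exists~\cite[Theorem~13]{HE14}. Hence, for LDPC codes with $\delta\geq3$, Theorem~\ref{thm:main}(a) holds for that decoder too, with the weights chosen in its proof.

\subsection{Regular Codes}

For regular LDPC codes with fixed $\delta\geq3$, the quantity $p_0$ has order $k^{-1-1/(\delta-1)}$. The closed-form condition of~\cite{ADS09} already has this order. For particular regular degrees, the thresholds of~\cite{KV06,ADS09,HE11} are numerically much better than ours. Theorem~\ref{thm:BSCconv} shows that this power of $k$ is optimal, whereas the closed-form upper bound of~\cite{VK06} is $1/k$.

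Our bounds also quantify the cost of irregularity. For fixed $\delta$, and up to logarithmic factors, the worst-case BSC threshold is unchanged until $\Delta$ reaches $k^{1/(\delta(\delta-1))}$. From there on, it falls as $1/\Delta$.

\section{Conclusions}\label{sec:concl}

Clipping makes it possible to analyze local-optimality on irregular Tanner graphs. For bounded degrees and logarithmic girth, it yields inverse exponential error bounds below explicit thresholds when $\delta\geq3$ or $d^*\geq3$. It also yields bounds in terms of pseudo-weights for all $\delta,d^*\geq2$. When $\delta=d^*=2$, a shortest cycle may support a codeword of weight $g/2$, so the girth alone gives only inverse polynomial bounds.

Three questions remain open: (i)~closing the polylogarithmic gap for the BSC, (ii)~determining whether the thresholds are tight for $d^*\geq3$, and (iii)~extending the analysis of clipped messages to punctured codes, which we have not treated.

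\end{document}
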